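\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}

\newtheorem{claim}{\bf Claim}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{rmk}{\bf Remark}
\newtheorem{setting}{\bf Setting}

\def\ba{\mathbf a}
\def\bp{\mathbf p}
\def\by{\mathbf y}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\bG{\mathbf G}
\def\bM{\mathbf M}
\def\bmu{\boldsymbol\mu}
\def\one{\mathbf 1}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\cL{\mathcal L}
\def\psl{\mathbf p_{\rm sl}}

\begin{document}
\title{When Optimal Labels Fail: Sharp Thresholds for Supervising Subquadratic Interference Management Models under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network for interference management can be trained to imitate an optimizer (supervised learning, SL) or to maximize the sum rate (unsupervised learning, UL). Existing theory, which concerns the training set, favors SL when the labels are good. We study the performance on fresh channels when the labels are exactly optimal. The network has $K\to\infty$ links with independent Rayleigh fading, and its cross gains are on average $s$ times its direct gains. The model sees all direct gains and extracts at most $K^{2-c}$ bits from the cross gains through sums, maxima or similar aggregations, for a fixed $c\in(0,1)$. This includes finite-precision graph neural networks of polylogarithmic depth and width.

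With optimal on/off schedules as labels, we prove a phase transition at $s=1$. For fixed $s<1$, the minimizer of the population SL loss over all read-outs asymptotically attains the rate of its labels. For fixed $s>1$ it attains a vanishing fraction of that rate. So does, after rounding, every model that fits the labels at least as well as the all-zero output. Within the same budget, the UL optimum attains a fraction $1-c/2-o(1)$ or more, and so does SL with suitable suboptimal labels. For continuous power control with $s=K^\alpha$, where $0<\alpha<1/2$ and $1/\alpha$ is not an integer, we find the exact exponent of the bit budget at which SL passes from failure to success. No complexity assumption is used.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.} Deep neural networks (DNNs) for power control and link scheduling are usually trained in one of two ways. {\it Supervised learning} (SL) regresses on allocations computed by an optimizer \cite{sun}. {\it Unsupervised learning} (UL) uses the sum rate as its objective \cite{liang}. Song, Sun, Pu, Liu and Hong \cite{song} started the theoretical comparison of the two. They showed that the UL loss can have poor local minima, whereas a sufficiently wide DNN can fit its training labels exactly. They concluded that SL has the advantage when high-quality labels are available.

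On this view, the drawback of SL is the price of good labels, and labels found by exhaustive search \cite{nader} are the ideal. Some observations point the other way. UL outperforms SL when all links have similar lengths \cite{cui}, co-optimal solutions can make labels hard to learn \cite{kotary}, and inexpensive labels can be effective for pre-training \cite{nguyen}. An analysis of the training set cannot settle the matter, because it does not say what a model retains from its labels on a new channel.

\noindent{\bf Problem Statement and Contributions.} We give SL exactly optimal labels, unlimited data and exact minimization of its loss, and ask whether it then learns a good policy. We use the Rayleigh model of \cite{song}, with $K\to\infty$ links and ratio $s$ between the mean cross and direct gains. The DNN is restricted only in that it aggregates the cross gains into at most $K^{2-c}$ bits, for a fixed $c\in(0,1)$.

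\noindent\ding{182} For optimal on/off labels, the answer changes abruptly at $s=1$ (Claim~\ref{claim:main}). If $s<1$ is fixed, the SL minimizer attains at least $1-o(1)$ times the rate of the labels. If $s>1$ is fixed, it attains an $o(1)$ fraction. After rounding, this failure extends to every policy whose SL loss is no larger than that of the all-zero output.

\noindent\ding{183} The failure is caused by the labels (Claim~\ref{claim:ul}). For $s>1$ there is one architecture within the budget on which the UL optimum attains a fraction $1-c/2-o(1)$ or more, SL with suitable suboptimal labels does the same, and SL with optimal labels attains $o(1)$.

\noindent\ding{184} For $s>1$, the optimal schedule cannot be predicted within the budget. Even a list of $K^{1-\epsilon}$ links misses almost all of it (Claim~\ref{claim:list}). The proof compares the exact optimizer of a random instance with a planted solution.

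\noindent\ding{185} For continuous powers with $s=K^\alpha$, $0<\alpha<1/2$ and $1/\alpha\notin\mathbb Z$, the critical budget is $K^{2\alpha(\lceil1/\alpha\rceil-2)}$ bits (Claim~\ref{claim:cont}). With a smaller exponent, the sum rate of SL tends to zero. With a larger one, SL followed by rounding is asymptotically optimal.

We build on several earlier works. Ebrahimi, Maddah-Ali and Khandani \cite{emk} proved that the on/off optimum scales as $\ln K$ when $s=1$, by a union bound and by thresholding the direct gains. Activating a clique of weakly interfering links is due to \cite{ek}. Our achievable rates use these constructions and standard clique algorithms \cite{feige}. Known barriers for algorithms with few probes \cite{feige} and for graph neural networks \cite{gamarnik} limit the best policy in a class by a constant factor. Here the class contains an almost optimal policy, and the training criterion selects one that is worse by an unbounded factor. Our information bound adapts the argument of Rashtchian, Woodruff, Ye and Zhu \cite{rwyz} for {\it planted} cliques. Nothing is planted in a Rayleigh network, and bridging this gap is our main technical step.

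\noindent{\bf Notations.} We write
$$N:=\ln K,\qquad L:=\ln\ln K,\qquad \ell:=N/L .$$
The indicator vector of $S\subseteq[K]:=\{1,\dots,K\}$ is $\one_S$, and $\|\cdot\|$ is the Euclidean norm. All statements are for large $K$. Implied constants depend on fixed parameters such as $s$, $c$ and $\alpha$, and never on the DNN. An event holds {\it with overwhelming probability} (w.o.p.) if it fails with probability $O(K^{-5})$.

\section{Preliminaries}

Link $i$ has direct power gain $a_i$, and $g_{ij}$ is the gain from transmitter $j$ to receiver $i\ne j$. All gains are independent and exponential, with $\E a_i=1$ and $\E g_{ij}=s$. Let $\bG=(g_{ij})$, with zero diagonal. With unit noise power and unit power budgets, an allocation $\bp\in[0,1]^K$ has signal-to-interference-plus-noise ratios (SINRs) and sum rate
$$\gamma_i(\bp):=\frac{a_ip_i}{1+(\bG\bp)_i},\qquad R(\bp):=\sum_{i=1}^K\ln(1+\gamma_i(\bp)).$$
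We abbreviate $R(S):=R(\one_S)$ and $\gamma_i(S):=\gamma_i(\one_S)$.

\noindent$\bullet$ {\bf Training Samples:} A sample is a channel $(\ba,\bG)$ with a label $\by\in[0,1]^K$. We work with population losses.

\noindent$\bullet$ {\bf DNN Structure:} A {\it $b$-bit aggregation} is a value
$$\bigoplus_{i<j}\phi_{ij}(g_{ij},g_{ji}).$$
Here $\oplus$ is an associative and commutative operation, with an identity, on a set of at most $2^b$ elements. The $\phi_{ij}$ are arbitrary measurable maps into that set. Fixed-point sums and maxima are examples.

A {\it $B$-bit front end} performs a sequence of aggregations, whose sizes are fixed in advance and total at most $B$ bits. The operation and the maps of each aggregation may depend on $\ba$ and on all earlier results. Let $\Pi$ be the sequence of results. A {\it policy} is any measurable read-out $\bp=\bp(\ba,\Pi)\in[0,1]^K$.

With $b$-bit accumulators, a fully connected DNN with $W$ first-layer neurons has $B=Wb$, whatever its later layers are. A message-passing graph neural network with $T$ layers and $d$ aggregated features per link has $B=KTdb$. Unfolding $T$ iterations of WMMSE \cite{wmmse} gives $B=O(KTb)$.

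\noindent$\bullet$ {\bf Training Problems:} SL and UL minimize, respectively,
$$f_{\rm sl}(\bp):=\E\|\bp-\by\|^2,\qquad f_{\rm ul}(\bp):=-\E R(\bp).$$
For a given front end, the SL minimizer is
$$\psl:=\E[\by\mid\ba,\Pi].$$
It also minimizes the coordinatewise cross-entropy. Our bounds on $\psl$ are uniform over front ends, so they remain valid when the front end is trained too. {\it Rounding} a policy means activating the links with $p_i\ge1/2$ at full power and silencing the others. We denote the result by $[\bp]$.

\section{The Sum Rates of SL and UL with Optimal Schedules}

\begin{setting}[Optimal Schedules]\label{set:onoff}
The numbers $s>0$ and $c\in(0,1)$ are fixed, and $B\le K^{2-c}$. The label is $\by=\one_{S^*}$, where $S^*$ is the almost surely unique maximizer of $R(S)$. We put $R^*:=R(S^*)$.
\end{setting}

\begin{claim}\label{claim:main}
Under Setting~\ref{set:onoff}, the following hold for every front end.
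\begin{enumerate}
\item If $s<1$, then $\E R^*=(1+o(1))N/s$ and
$$\E R(\psl)\ge(1-o(1))\,\E R^*.$$
\item If $s>1$, then $\E R^*=(1+o(1))N$ and
$$\E R(\psl)=O(L^{-1/2})\,\E R^*.$$
\item If $s>1$ and $\delta\ge0$, every policy with $f_{\rm sl}(\bp)\le(1+\delta)f_{\rm sl}(\mathbf 0)$ satisfies
$$\E R([\bp])=O(\delta+L^{-1/2})\,\E R^*.$$
\end{enumerate}
\end{claim}

\noindent{\it Proof Outline.} For $s<1$, the optimal schedule has many links, and their direct gains are nearly the largest in the network. These two properties are linear inequalities in $\bp$, so they survive conditional expectation. They also suffice for a nearly optimal rate.

For $s>1$, the optimal schedule has $\Theta(\ell)$ links, whose average direct gain is only $O(\ell)$. It owes its rate to unusually small mutual interference. The model cannot locate these links, so $\psl$ spreads most of its power over $K^{1-o(1)}$ links. This average keeps the modest direct gains and loses the small interference. The full proof is in Appendix~\ref{app:main}. \hfill$\square$

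The next claim shows that good policies are available within the same budget.

\begin{claim}\label{claim:ul}
Under Setting~\ref{set:onoff} with $s>1$, there are on/off policies with $\E R(\bp)\ge(\rho-o(1))\E R^*$ for each of
$$(B,\rho)=(0,\,1/s),\quad(K\ell,\,1/2),\quad(K^{2-c},\,1-c/2).$$
On the front end of each policy, the UL optimum has at least this rate. SL with the output of that policy as its label returns the policy itself.
\end{claim}

The proof is in Appendix~\ref{app:ul}.

\begin{rmk}
Take $c=0.02$ and any fixed $s>1$. On one architecture, labels that guarantee $99\%$ of the optimal rate in the limit are learned without loss. Replacing them by optimal labels lowers the limiting fraction to zero.
\end{rmk}

\begin{rmk}
Part 3 of Claim~\ref{claim:main} assumes nothing about the read-out, the sample size or the training algorithm. If a rounded policy keeps a constant fraction of the optimal rate, then its SL loss exceeds that of switching every link off by a constant factor.
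\end{rmk}

\begin{rmk}
A semi-supervised objective is proposed in \cite{song}. Its population version is $f_{\rm ul}+\lambda f_{\rm sl}$. The last two policies of Claim~\ref{claim:ul} activate $O(\ell)$ links, so they have $f_{\rm sl}=O(\ell)$ by Claim~\ref{claim:list} below. On their front ends, the semi-supervised optimum therefore keeps the fraction $\rho-o(1)$ whenever $\lambda=o(L)$.
\end{rmk}

\section{The Unpredictability of Optimal Labels}

\subsection{Main Result}

\begin{claim}\label{claim:list}
Under Setting~\ref{set:onoff} with $s>1$, there is a constant $A=A(s)$ such that $\ell/2\le|S^*|\le A\ell$ w.o.p., and every list $\cL=\cL(\ba,\Pi)$ of at most $K^{1-A/\sqrt L}$ links satisfies
$$\Pr\big(|S^*\cap\cL|>A\ell/\sqrt L\big)=O(N^{-10}).$$
\end{claim}

The proof is in Appendix~\ref{app:list}. A random instance is usually compared with a planted one by estimating its number of solutions \cite{aco}. We would need that number to within a factor $K^{o(1)}$, at the exact optimal value. The following lemma avoids this calculation. Its comparison of two sample sizes is in the spirit of Clarkson and Shor \cite{cs}.

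Let $\bM_S$ be the matrix of gains among the links of $S$, with the direct gains on its diagonal. Fix $\eta\ge0$. Say that $S$ {\it wins} if $R(S)>R(S')+\eta$ for all $S'\neq S$, and put $\pi(\bM):=\Pr(S\text{ wins}\mid\bM_S=\bM)$.

\begin{lemma}\label{lem:half}
For every $k$ and $t>0$, the probability that some $k$-set $S$ wins and has $\pi(\bM_S)\le t$ is at most $2^k\sqrt t$.
\end{lemma}

\begin{proof}
Fix $S$ and two disjoint groups of $\lfloor(K-k)/2\rfloor$ other links. If $S$ wins, it is the unique optimum in the network formed by $S$ and either group. Given $\bM_S$, these two events are independent and have the same probability $\pi'(\bM_S)$. Hence $\sqrt\pi\le\pi'$.

The smaller network has $K'=k+\lfloor(K-k)/2\rfloor$ links and at most one unique optimum, so $\binom{K'}{k}\E\pi'\le1$. Also $K'-i\ge(K-i)/2$ for $0\le i<k$. The probability in question is therefore
$$\binom Kk\E[\pi;\,\pi\le t]\le\sqrt t\,\binom Kk\Big/\binom{K'}k\le2^k\sqrt t.\qedhere$$
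\end{proof}

In words, if the optimal schedule is moved with its internal gains into a fresh network, it typically stays optimal with probability $e^{-O(k)}$. For $s>1$ we have $k=o(\ln K)$. So the true label can be replaced by a planted one at the cost of a factor $K^{o(1)}$ in probability.

\subsection{Discussion of Claim~\ref{claim:list}}

\noindent{\bf The Exponent of the Budget:} The exponent $2$ is best possible. With $O(K^2N)$ bits, a front end can read all gains to within $K^{-3}$ w.o.p. By the margin \eqref{eq:regular} in Appendix~\ref{app:list}, this determines $S^*$ with probability $1-o(1)$. Accordingly, our results do not cover fully connected DNNs with $K^{2-o(1)}$ or more first-layer neurons.

\noindent{\bf Relation to the Earlier Analysis:} The guarantees of \cite{song} concern DNNs that reach zero loss on a finite training set, so they do not conflict with ours. The two scenarios simulated there have $s=1$ and $s=100$, with $K\le20$. Our results are asymptotic, converge slowly, and make no prediction at those sizes. We also compare the optima of the two objectives, and do not claim that gradient descent finds the UL optimum.

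\section{Continuous Power Control}

We now let the labels be globally optimal over all powers, in a regime where interference grows with the network.

\begin{setting}[Optimal Powers]\label{set:cont}
Let $s=K^\alpha$, where $\alpha\in(0,1/2)$ is fixed and $1/\alpha$ is not an integer. The label $\by$ is a measurable choice of maximizer of $R$ over $[0,1]^K$. Put $\kappa:=\lceil1/\alpha\rceil$ and $\beta:=2\alpha(\kappa-2)$.
\end{setting}

\begin{claim}\label{claim:cont}
Under Setting~\ref{set:cont}, $\E R(\by)=(\kappa+o(1))L$, and the following hold for every fixed $c>0$.
\begin{enumerate}
\item If $B\le K^{\beta-c}$, every policy with $f_{\rm sl}(\bp)\le f_{\rm sl}(\mathbf 0)$, in particular $\psl$, has $\E R(\bp)+\E R([\bp])\le K^{-\Omega(1)}$.
\item Some policy with $B\le K^{\beta-\alpha}$ has $\E R(\bp)\ge(\kappa-1-o(1))L$.
\item Some policy with $B\le K^{\beta+c}$ has $f_{\rm sl}(\bp)=o(1)$. Every policy with $f_{\rm sl}(\bp)=o(1)$ has $\E R([\bp])=(\kappa+o(1))L$.
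\end{enumerate}
\end{claim}

\noindent{\it Proof Outline.} The optimal allocation gives almost full power to $\kappa$ links and none to the others. These links form a clique in a random graph with about $K^\beta$ edges and very few such cliques. A model can list this graph with slightly more than $K^\beta$ bits, and cannot locate any of the cliques with polynomially fewer. See Appendix~\ref{app:cont}. \hfill$\square$

\begin{rmk}
We have $\beta<1$ for $\alpha>1/3$ and $\beta>1$ for $\alpha<1/3$. With a budget of $K^{1+o(1)}$ bits, SL with optimal labels and rounding thus succeeds in the first range and fails in the second.
\end{rmk}

\section{Conclusion}

In large Rayleigh networks, and for models that aggregate $K^{2-c}$ bits, better labels can yield a much worse policy. Regression on optimal schedules preserves their rate when $s<1$ and loses almost all of it when $s>1$. The boundary $s=1$ remains open, as do continuous optimal labels at fixed $s$.

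\appendices

\section{Auxiliary Lemmas}

W.o.p., $\max_ia_i\le6N$ and $\max_{i,j}g_{ij}\le7sN$. We use these bounds freely. In particular, each link has rate at most $L+O(1)$. By the Cauchy--Schwarz inequality, an event of probability $O(K^{-5})$ contributes $O(K^{-1/2})$ to the mean of any quantity bounded by $(K+\sum_ia_i)^2$. This applies to all rates, since $R(\bp)\le\langle\ba,\bp\rangle$.

The first lemma refines the union bound of \cite{emk} so that it also tracks the direct gains.

\begin{lemma}\label{lem:union}
Fix $s,b>0$. W.o.p., for all $C\subseteq S$ with $k:=|S|\ge\ell/2$,
$$\sum_{i\in C}\Big[\ln(1+bs\gamma_i(S))+\frac{(1-b)a_i}{k-2}\Big]\le N+O(L).$$
\end{lemma}

\begin{proof}
For $i\in S$ we have $\Pr(\gamma_i>x)=e^{-x}(1+sx)^{-(k-1)}$. Hence $\E(1+s\gamma_i)^{k-2}\le k-1$. The variables $Y_i:=(1+bs\gamma_i)^{k-2}e^{(1-b)a_i}$, $i\in S$, are independent. Substituting $a_i'=ba_i$ gives $\E Y_i\le k/b$.

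Let $b':=\max(1,1/b)$. By Markov's inequality, $\prod_{i\in C}Y_i>(2eb'K)^kK^6$ has probability at most $(k/(2eK))^kK^{-6}$. For each $k$ there are at most $(2eK/k)^k$ pairs $(C,S)$. Take a union bound, take logarithms, and divide by $k-2$.
\end{proof}

\begin{lemma}\label{lem:convex}
Fix $s>0$ and $\epsilon\in(0,1/2)$. There is a constant $\Lambda$ such that, w.o.p., $R(\bp)\ge(1-3\epsilon)N/s$ for every $\bp\in[0,1]^K$ with
\begin{equation}\label{eq:convex}
\|\bp\|_1\ge\Lambda N,\qquad\langle\ba,\bp\rangle\ge(1-\epsilon)N\|\bp\|_1 .
\end{equation}
In particular, this rate is attained w.o.p.\ by activating the links with $a_i\ge(1-\epsilon)N$.
\end{lemma}

\begin{proof}
For sets $U,V$, a Chernoff bound shows that $\one_U^T\bG\one_V>(1+\epsilon/2)s|U||V|$ has probability $e^{-\Omega(|U||V|)}$. There are at most $K^{|U|+|V|}$ pairs of given sizes. So for large $\Lambda$, w.o.p.\ this happens for no pair with $|U|,|V|\ge\Lambda N/12$. Any $\bu\in[0,1]^K$ is dominated by a convex combination of indicators of sets of size $\lceil\|\bu\|_1\rceil$. Hence
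$$\bu^T\bG\bv\le(1+\epsilon)s\|\bu\|_1\|\bv\|_1$$
for all $\bu,\bv\in[0,1]^K$ with $\|\bu\|_1,\|\bv\|_1\ge\Lambda N/12$.

Apply this with $u_i=a_ip_i/(6N)$ and $\bv=\bp$. From $\ln(1+x)\ge x/(1+x)$ and Jensen's inequality,
\begin{align*}
R(\bp)&\ge\sum_i\frac{a_ip_i}{1+6N+(\bG\bp)_i}\\
&\ge\frac{\langle\ba,\bp\rangle}{1+6N+(1+\epsilon)s\|\bp\|_1}.
\end{align*}
This is at least $(1-3\epsilon)N/s$ if $\Lambda\ge7/(\epsilon s)$. Finally, w.o.p.\ at least $K^\epsilon/2$ links have $a_i\ge(1-\epsilon)N$.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $2\le k\le n$ and $x:=k^2/(nq^{(k-1)/2})\le1/2$. The random graph $G(n,q)$ has no $k$-clique with probability at most $e^{-1/(4x^2)}$.
\end{lemma}

\begin{proof}
Janson's inequality \cite[Theorem 2.14]{jlr} bounds the probability by $e^{-\mu^2/(2\bar\Delta)}$. Here $\mu$ is the expected number of $k$-cliques, and $\bar\Delta$ is the expected number of ordered pairs of them, possibly equal, that share an edge. Two random $k$-sets share $j$ vertices with probability at most $(k^2/n)^j$. So $\bar\Delta/\mu^2\le\sum_{j=2}^k(k^2/n)^jq^{-j(j-1)/2}\le2x^2$.
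\end{proof}

A {\it box} $Q$ is a set of $k\times k$ matrices given by conditions $M_{uu}\in D_u$ and $(M_{uv},M_{vu})\in E_{uv}$ for $u<v$. In the {\it planted model} $\Pr_Q$, we choose a uniformly random tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of distinct links, and condition the channel on $\bM_\sigma\in Q$. In the next proof, the division of the pairs among separate parties follows \cite{rwyz}.

\begin{lemma}\label{lem:hide}
Let $k\le K/4$ and $J\subseteq[k]$ with $|J|\le k-2$. Suppose that, under the channel law, $Q$ has positive probability, each $E_{uv}$ has probability at least $q$, and each $D_u$ with $u\notin J$ has probability at least $\rho$. Put $n:=K\rho q^{|J|}/(4k)$. For every $B$-bit front end and every list $\cL(\ba,\Pi)$ of at most $m$ links,
$$\Pr_Q(\exists u\notin J:\sigma_u\in\cL)\le\frac mn+k^2\sqrt{\frac B{qn^2}}+ke^{-n/4}.$$
\end{lemma}

\begin{proof}
Generate $\sigma$ by choosing random disjoint sets $V_1,\dots,V_k$ of size $\lfloor K/k\rfloor$, and then each $\sigma_u$ uniformly in $V_u$. Condition on these sets, on $\ba$, on the links $\sigma_v$ with $v\in J$, and on all gains involving those links.

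For $u\notin J$, let $C_u$ consist of the links of $V_u$ whose revealed gains meet the conditions for position $u$. Before conditioning, $|C_u|-1$ is binomial with mean at least $2n$. So all $|C_u|\ge n$, except with probability $ke^{-n/4}$. Assume this. Call the sets of pairs $C_u\times C_v$, for $u<v$ outside $J$, {\it blocks}, and let $P\le k^2/2$ be their number. Condition also on all gains outside the blocks.

Let $\Pr_0$ be the unconditioned product law of the gains in the blocks. The remaining conditions of $Q$ have the same $\Pr_0$-probability for each choice of $(\sigma_u)_{u\notin J}$ in $\prod_uC_u$. Hence this tuple is uniform on $\prod_uC_u$. Given the tuple, the blocks have the law $\Pr_\sigma$, which is $\Pr_0$ conditioned on one pair in each block lying in its $E_{uv}$. If the blocks had the law $\Pr_0$ instead, the list would be independent of $\sigma$, and would contain some $\sigma_u$, $u\notin J$, with probability at most $m/n$. It remains to compare the laws of $\Pi$ under $\Pr_\sigma$ and $\Pr_0$.

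Let $\tilde\Pi$ record the partial result of each aggregation on each block. It determines $\Pi$ and takes at most $2^{PB}$ values. A value of $\tilde\Pi$ fixes all the maps $\phi_{ij}$, and then constrains each block separately. So under $\Pr_0$ the blocks are independent given $\tilde\Pi$.

For a pair $e$ in block $(u,v)$, let $X_e$ indicate that its gains lie in $E_{uv}$. Put $r_e:=\E_0[X_e\mid\tilde\Pi]/\E_0X_e$. By Bayes' rule, the likelihood ratio of $\tilde\Pi$ under $\Pr_\sigma$ and $\Pr_0$ is $\prod_er_e$, taken over the $P$ planted pairs. The total variation distance is thus
$$\E_0\Big(1-\prod_er_e\Big)_+\le\sum_e\E_0(1-r_e)_+ .$$

Let $\iota_e$ be the mutual information between $X_e$ and $\tilde\Pi$ under $\Pr_0$. The binary divergence satisfies ${\rm kl}(x\|z)\ge(z-x)_+^2/(2z)$, so $\E_0(1-r_e)_+\le\sqrt{2\iota_e/q}$. The $X_e$ are independent, so the sum of $\iota_e$ over all pairs in all blocks is at most $PB\ln2$. Each block has at least $n^2$ pairs. By concavity, the distance averaged over $\sigma$ is at most $P\sqrt{2B\ln2/(qn^2)}\le k^2\sqrt{B/(qn^2)}$.
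\end{proof}

\section{Proof of Claim~\ref{claim:ul}}\label{app:ul}

Sets of fewer than $\ell/2$ links have rate below $N$. For the other sets, Lemma~\ref{lem:union} with $b=1$ and $s>1$ gives $R(S)\le N+O(L)$ w.o.p. So it suffices to reach rates $(\rho-o(1))N$. The case $B=0$ follows from Lemma~\ref{lem:convex}, with $\epsilon\to0$ slowly enough.

Call a link {\it eligible} if $a_i\ge\ell$. Call two links {\it compatible} if both of their cross gains are at most $1/\ell$. This has probability $q$, where $\ln(1/\sqrt q)=\ln(s\ell)+o(1)$. In a clique of at most $2\ell$ eligible and compatible links, every SINR is at least $\ell/3$. For $\rho\in(0,1]$ put
$$k_\rho:=\Big\lfloor\frac{\rho N-2\ell}{\ln(1/\sqrt q)}\Big\rfloor=(\rho+o(1))\ell .$$
A clique of this size has rate at least $k_\rho\ln(\ell/3)=\rho N-O(\ell)$.

Among the first $\lfloor K^\rho\rfloor$ links, w.o.p.\ at least $K^\rho e^{-\ell}/2$ are eligible. Lemma~\ref{lem:clique} applies with $x\le2k_\rho^2e^{-\ell}$, so w.o.p.\ they contain a $k_\rho$-clique. One bit per pair suffices to find it, and $\rho=1-c/2$ gives the third policy. Taking $\rho=1$ shows that w.o.p.
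\begin{equation}\label{eq:opt}
N-O(\ell)\le R^*\le N+O(L).
\end{equation}

The second policy is greedy. It starts from the pool of all eligible links. In each of $\lfloor k_1/2\rfloor\le\ell$ rounds it activates the first link of the pool, and keeps only the links compatible with it. A round costs $K$ bits and uses fresh gains within the pool. By Chernoff bounds, w.o.p.\ the pool after $j$ rounds has size at least $Ke^{-\ell}(q/2)^j/2\ge e^{\ell/2}$. The rate is then at least $(1/2-o(1))N$.

Both clique policies output $\mathbf 0$ if they fail. The statement on UL holds by definition. The statement on SL holds because a function of $(\ba,\Pi)$ is its own conditional mean. \hfill$\square$

\section{Proof of Claim~\ref{claim:list}}\label{app:list}

\noindent{\bf Step 1: Size and direct gains.} We show that there is a constant $A_0$ such that, w.o.p., every $S$ with $R(S)\ge R^*-1$ satisfies
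\begin{equation}\label{eq:struct}
\ell/2\le|S|\le A_0\ell,\qquad\sum_{i\in S}a_i\le A_0\ell^2 .
\end{equation}

Write $k=|S|$ and $\gamma_i=\gamma_i(S)$. By \eqref{eq:opt}, $R(S)\ge N-O(\ell)$, so $k\ge\ell/2$. The function $D(x):=\ln\frac{1+sx}{1+x}$ is increasing and concave, with $D(0)=0$. Hence $D(x)\ge D(1)\min(x,1)$. Lemma~\ref{lem:union} with $b=1$ gives $\sum_{i\in S}D(\gamma_i)=O(\ell)$. So $C:=\{i\in S:\gamma_i\ge1\}$ has $O(\ell)$ elements, and for some constant $A_1$,
$$R(C)\ge\sum_{i\in C}\ln(1+\gamma_i)\ge N-A_1\ell .$$
In particular $|C|\ge\ell/2$.

Suppose that a set $T$ has $\ell/2\le|T|=O(\ell)$ and $R(T)\ge N-O(\ell)$. Apply Lemma~\ref{lem:union} to $(T,T)$ with $b=1/2$, and use $\ln(1+sx/2)\ge\ln(1+x)-\ln2$. This gives
\begin{equation}\label{eq:gain}
\sum_{i\in T}a_i=O(\ell^2).
\end{equation}
In particular, \eqref{eq:gain} holds for $T=C$.

Now apply Lemma~\ref{lem:union} to $(C,S)$ with $b=2e^{2A_1+2}$. For $x\ge1$ we have $1+bsx\ge(b/2)(1+x)$. Therefore
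$$N-A_1\ell+(A_1+1)\ell-\frac{O(\ell^2)}{k-2}\le N+O(L).$$
This forces $k=O(\ell)$, and then \eqref{eq:gain} applies to $T=S$.

\noindent{\bf Step 2: Regularity.} Put $\eta:=N^{-14}$. We show that, with probability $1-O(N^{-10})$,
\begin{equation}\label{eq:regular}
S^*\text{ wins with margin }\eta,\quad\max_{i,j\in S^*}g_{ij}\le12sL .
\end{equation}

The event $\{i,j\in S^*\}$ is decreasing in $g_{ij}$. Hence $\Pr(i,j\in S^*,\,g_{ij}>12sL)\le N^{-12}\Pr(i,j\in S^*)$. Summing over pairs gives at most $N^{-12}\E|S^*|^2=O(N^{-10})$.

For the margin we use a winner-gap argument, as in \cite{bv}. Given all gains except $a_i$, there is a threshold $t_i\ge0$ such that $i\in S^*$ exactly when $a_i>t_i$. Let $u:=N^{-11}$. The conditional probability of $|a_i-t_i|\le u$ is at most $3ue^{-t_i}$. So this occurs for some $i$ with probability at most $3u\E|S^*|=O(N^{-10})$.

Suppose that $S\ne S^*$ has $R(S)\ge R^*-\eta$, and take $i$ in exactly one of these two sets. By \eqref{eq:struct}, in any set of rate at least $R^*-1$, each receiver has total received power $O(\ell N)=o(N^2)$. Changing $a_i$ by $u$ thus changes the rate of every such set containing $i$ by at least $u/N^2>\eta$. If $i\notin S^*$, raising $a_i$ by $u$ brings $i$ into the optimum. If $i\in S^*$, then either $a_i<u$, or lowering $a_i$ by $u$ removes $i$ from the optimum. In all cases $|a_i-t_i|\le u$. This proves \eqref{eq:regular}.

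\noindent{\bf Step 3: Comparison with a planted model.} Partition the nonnegative $k\times k$ matrices into grid cubes of side $w:=N^{-17}$. Put $t:=16^{-A_0\ell}$. Call a cube {\it good} if $\ell/2\le k\le A_0\ell$ and it contains a matrix $\bM$ with trace at most $A_0\ell^2$, off-diagonal entries at most $12sL$, and $\pi(\bM)>t$. Goodness does not depend on the order of the links. By Steps 1 and 2 and Lemma~\ref{lem:half}, $\bM_{S^*}$ lies in a good cube except with probability
$$O(N^{-10})+2^{A_0\ell+1}\sqrt t=O(N^{-10}).$$

Every rate $R(S')$ is $1$-Lipschitz in each gain. Moving $\bM_S$ within its cube therefore changes all rates by at most $k^2w\le\eta/2$. So $\Pr(S^*=S\mid\bM_S\in Q)\ge t$ for each good cube $Q$. Write $\nu(Q):=\Pr(\bM_S\in Q)$. The events $\{S^*=S,\ \bM_S\in Q\}$ are disjoint, so
$$\sum_k\binom Kk\sum_{Q\text{ good}}\nu(Q)\le1/t .$$

Let $\mathcal E(S)$ be the event $|S\cap\cL|>A_0\ell/\sqrt L$. A union bound over all sets whose gains lie in a good cube gives
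\begin{align}
\Pr(\mathcal E(S^*))&\le O(N^{-10})+\sum_k\binom Kk\sum_{Q\text{ good}}\nu(Q)\Pr_Q(\mathcal E(\sigma))\nonumber\\
&\le O(N^{-10})+t^{-1}\max_{Q\text{ good}}\Pr_Q(\mathcal E(\sigma)).\label{eq:transfer}
\end{align}

\noindent{\bf Step 4: The planted model.} Put $H:=N/\sqrt L$ and fix a good cube $Q$. Let $J$ be the set of positions whose diagonal interval starts above $H$. Then $|J|\le A_0\ell^2/H=A_0\ell/\sqrt L$. So $\mathcal E(\sigma)$ implies that $\sigma_u\in\cL$ for some $u\notin J$.

Lemma~\ref{lem:hide} applies with $q=N^{-60}$ and $\rho=we^{-H-1}$. Since $q^{|J|}\ge e^{-60A_0H}$, we have $n\ge Ke^{-A_2H}$ for a constant $A_2$. Take $A:=\max(A_0,A_2+1)$. The list has at most $Ke^{-AH}$ links, so
$$\Pr_Q(\mathcal E(\sigma))\le e^{-H}+K^{-c/2+o(1)}.$$
Finally, $t^{-1}=e^{O(\ell)}=e^{o(H)}$, so \eqref{eq:transfer} is $O(N^{-10})$. \hfill$\square$

\section{Proof of Claim~\ref{claim:main}}\label{app:main}

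\noindent\underline{\bf Part 1.} Fix $\epsilon$, and take $\Lambda$ from Lemma~\ref{lem:convex}. That lemma also shows that, for every fixed $\epsilon'>0$, w.o.p.
\begin{equation}\label{eq:weaklow}
R^*\ge(1-\epsilon')N/s .
\end{equation}
We take $\epsilon'$ small in terms of $s$, $\epsilon$ and $\Lambda$. Then $R^*\ge N$ and $k:=|S^*|\ge\ell/2$.

The function $\varphi(r):=\ln(1-s+se^r)$ is strictly convex, with $\varphi(0)=0$ and $\varphi'(0)=s$. Lemma~\ref{lem:union} with $b=1$ and Jensen's inequality give $k\varphi(R^*/k)\le N+O(L)$. Hence $R^*\le(N+O(L))/s$, which with \eqref{eq:weaklow} gives $\E R^*=(1+o(1))N/s$.

If $k\le2\Lambda N$, then $R^*/k\ge r_0:=1/(2\Lambda)$, and so $R^*\le(N+O(L))r_0/\varphi(r_0)$. Since $\varphi(r_0)>sr_0$, this contradicts \eqref{eq:weaklow}. Moreover, Lemma~\ref{lem:union} with $b=1/s$ gives
$$(1/s-1)\langle\ba,\by\rangle\ge(k-2)(R^*-N-O(L)).$$
Thus, w.o.p., $\|\by\|_1\ge2\Lambda N$ and $\langle\ba,\by\rangle\ge(1-\epsilon/2)N\|\by\|_1$.

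Let $\chi$ be the conditional probability, given $(\ba,\Pi)$, that one of these two inequalities fails. Then $\chi\le K^{-2}$ with probability $1-O(K^{-3})$. Taking conditional expectations, on this event
$$\|\psl\|_1\ge\Lambda N,\quad\langle\ba,\psl\rangle\ge(1-\epsilon/2)N\|\psl\|_1-NK\chi .$$
So $\psl$ satisfies \eqref{eq:convex}, and $R(\psl)\ge(1-3\epsilon)N/s$ with probability $1-o(1)$. Since $\epsilon$ is arbitrary, Part 1 follows.

\noindent\underline{\bf Part 2.} The value of $\E R^*$ follows from \eqref{eq:opt}. Let $A$ and $H$ be as in Appendix~\ref{app:list}. Put $m:=\lfloor Ke^{-AH}\rfloor$ and $m':=Ke^{-(A+1)H}$.

\noindent{\bf Step 1: Spread power interferes with almost every receiver.} For a probability vector $\bmu$ with $\max_j\mu_j\le1/m'$, let $d_i$ be the least integer $d\ge0$ with $(\bG\bmu)_i>s2^{-d-4}$. We show that w.o.p., for all such $\bmu$,
\begin{equation}\label{eq:spread}
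\sum_id_i<\Delta:=\lceil3(A+1)H\rceil .
\end{equation}

Otherwise, choose a set $T$ and integers $1\le d_i'\le d_i$, $i\in T$, with sum $\Delta$. Put $r:=|T|$ and $Y_j:=\sum_{i\in T}2^{d_i'+3}g_{ij}/s$. Then $\sum_j\mu_jY_j\le r$, so the set $\{j:Y_j\le2r\}$ has $\bmu$-mass at least $1/2$. It therefore contains at least $m'/2-r\ge m'/4$ links outside $T$.

For fixed $T$ and $(d_i')$, the $Y_j$ with $j\notin T$ are independent. Bounding the joint density of the summands by its maximum gives
$$\Pr(Y_j\le2r)\le\frac{(2r)^r}{r!}2^{-\Delta-3r}\le2^{-\Delta}\le(m'/K)^2 .$$
The probability that $m'/4$ of these events occur is at most $(4em'/K)^{m'/4}\le e^{-m'}$. There are at most $K^\Delta$ choices of $T$ and $(d_i')$, which proves \eqref{eq:spread}.

\noindent{\bf Step 2: The SL minimizer is spread.} Let $\cL$ index the $m$ largest entries of $\psl$, and let $\bp^\circ$ be $\psl$ with these entries set to zero. Then
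$$\|\bp^\circ\|_1=\E\big[|S^*\setminus\cL|\mid\ba,\Pi\big],\quad\|\psl\|_1=\E\big[|S^*|\mid\ba,\Pi\big].$$
By Claim~\ref{claim:list}, $|S^*\setminus\cL|\ge\ell/4$ with probability $1-O(N^{-10})$, and $|S^*|\le A\ell$ w.o.p. Apply Markov's inequality to the conditional probabilities that these bounds fail. It follows that $\|\bp^\circ\|_1\ge\ell/8$ and $\|\psl\|_1\le2A\ell$ with probability $1-O(N^{-10})$. On this event, $\bmu:=\bp^\circ/\|\bp^\circ\|_1$ has entries at most $16A/m\le1/m'$.

\noindent{\bf Step 3: The rate.} On the events of Steps 1 and 2, $(\bG\psl)_i\ge\ell\,2^{-d_i}/128$ for all $i$. Since $\ln(1+2^dx)\le d+x$,
$$R(\psl)\le\Delta+128\langle\ba,\psl\rangle/\ell .$$
Now $\langle\ba,\psl\rangle=\E[\sum_{i\in S^*}a_i\mid\ba,\Pi]$. By \eqref{eq:struct}, it has mean $O(\ell^2)$ and second moment $O(\ell^4)$. Off these events we use $R(\psl)\le\langle\ba,\psl\rangle$, which contributes $O(\ell^2N^{-5})$ by the Cauchy--Schwarz inequality. Hence $\E R(\psl)=O(H+\ell)=O(N/\sqrt L)$.

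\noindent\underline{\bf Part 3.} Let $\cL$ index the $m$ largest entries of $\bp$. All other entries are at most $\|\bp\|/\sqrt m$. So
$$2\langle\bp,\by\rangle\le2|S^*\cap\cL|+\tfrac12\|\bp\|^2+2|S^*|^2/m .$$
The hypothesis says that $\E\|\bp\|^2\le2\E\langle\bp,\by\rangle+\delta\E|S^*|$. With Claim~\ref{claim:list}, this gives $\E\|\bp\|^2=O((\delta+L^{-1/2})\ell)$. The rounded policy activates at most $4\|\bp\|^2$ links, and w.o.p.\ each has rate at most $L+O(1)$. \hfill$\square$

\section{Proof of Claim~\ref{claim:cont}}\label{app:cont}

In this appendix, ``w.h.p.'' means with probability $1-K^{-\Omega(1)}$. Put $\theta:=1-(\kappa-1)\alpha>0$. Note that $\kappa\ge3$, $\kappa\alpha>1$ and $\beta=2(1-\theta-\alpha)$.

\noindent{\bf Step 1: Small SINRs are negligible.} Both cross gains of a pair exceed $s/2$ with probability $1/e$. By Chernoff and union bounds, there is a constant $A_3$ such that w.o.p.\ every set $T$ of $r\ge A_3N$ links contains at least $r^2/8$ such pairs. If all links of $T$ have SINR at least $x>0$ under $\bp$, then
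$$\frac{6Nr}x\ge\sum_{i\in T}\frac{a_i}{\gamma_i}\ge\sum_{i\ne j\in T}g_{ij}\frac{p_j}{p_i}\ge\frac{sr^2}8 .$$
So for $r\ge A_3N$, the $r$-th largest SINR is at most $48N/(sr)$. Summing over $r$, w.o.p.\ for all $\bp$,
\begin{equation}\label{eq:small}
R(\bp)=O\big(N^2(\|\bp\|_\infty+1/s)\big).
\end{equation}
For the same reason, the links with SINR below $N^{-2}$ have total rate $o(1)$.

\noindent{\bf Step 2: The optimal rate.} Let $\Gamma$ be the graph of pairs whose two cross gains are at most $N^7$. Its edge probability is $q=K^{-2\alpha+o(1)}$. Let $T^*$ be the set of links with $\gamma_i(\by)\ge N^{-2}$. For $i,j\in T^*$ we have $y_j\ge1/(6N^3)$ and $g_{ij}y_j\le6N^3$, so $T^*$ is a clique of $\Gamma$. For fixed $r$, the expected number of $r$-cliques is $K^{r(1-(r-1)\alpha)+o(1)}$. Hence $|T^*|\le\kappa$ w.h.p., and $|T^*|=O(1)$ w.o.p.

Fix $\epsilon\in(0,\theta/2)$. Apply Lemma~\ref{lem:clique} to the links with $a_i\ge(\theta-\epsilon)N$, joined when both cross gains are at most $1/N$. Here $x=K^{-\epsilon+o(1)}$, so there is a $\kappa$-clique w.o.p., and
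\begin{equation}\label{eq:contlow}
R(\by)\ge\kappa\ln((\theta-\epsilon)N)-o(1).
\end{equation}
Thus w.h.p.\ $|T^*|=\kappa$, and each link of $T^*$ has rate $L-O(1)$. Together with \eqref{eq:small}, this gives $\E R(\by)=(\kappa+o(1))L$.

\noindent{\bf Step 3: The optimal label.} The expected number of $\kappa$-cliques of $\Gamma$ whose direct gains sum to at least $\kappa(\theta+\epsilon)N$ is $K^{-\kappa\epsilon+o(1)}$. So w.h.p.\ the numbers $a_i/N$, $i\in T^*$, have arithmetic mean at most $\theta+\epsilon$. By \eqref{eq:contlow}, the numbers $a_iy_i/N$ have geometric mean at least $\theta-2\epsilon$. The two means agree only for equal numbers, and $\epsilon$ is arbitrary. By compactness, for every fixed $\delta>0$, w.h.p.
\begin{equation}\label{eq:shape}
a_i\ge(\theta-\delta)N,\quad y_i\ge1-\delta\qquad(i\in T^*).
\end{equation}

Now fix $\delta$ with $\kappa\delta<\min(\theta,\,\kappa\alpha-1,\,c/4)$. Call a $\kappa$-clique of $\Gamma$ a {\it candidate} if all its direct gains are at least $(\theta-\delta)N$. The expected number of candidates is $K^{\kappa\delta+o(1)}$, and w.h.p.\ $T^*$ is one of them.

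For a $\kappa$-set $T$, call $j\notin T$ {\it harmless} if $\sum_{i\in T}g_{ij}\le N^3$. This has probability $K^{-\kappa\alpha+o(1)}$, independently over $j$ and independently of $\bM_T$. By union bounds, w.h.p.\ no candidate has a harmless link, and w.o.p.\ every $\kappa$-set has $O(1)$ of them.

Let $u:=\sum_{j\notin T^*}y_j$, and switch off all links outside $T^*$. They lose rate at most $6Nu$. A link with SINR at least $1$ gains at least $1/(12N)$ per unit of interference removed. So w.h.p.\ the links of $T^*$ gain at least $N^2u/12$. By optimality $u=0$, that is, $\by$ is supported on $T^*$ w.h.p.

We also need a bound on the exceptional event. Since $|T^*|=O(1)$ and \eqref{eq:contlow} hold w.o.p., some set $T$ of $\kappa$ links has all SINRs at least $1$ w.o.p. Then $\sum_jy_j\sum_{i\in T}g_{ij}\le6\kappa N$. As $T$ has $O(1)$ harmless links,
\begin{equation}\label{eq:mass}
\|\by\|_1=O(1)\quad\text{w.o.p.}
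\end{equation}

\noindent{\bf Step 4: Proof of Part 1.} Let $\cL$ index the $m:=\lfloor K^\alpha\rfloor$ largest entries of $\bp$. Being a candidate is a box condition. Apply Lemma~\ref{lem:hide} with $J=\emptyset$ and $n=K^{1-\theta+\delta}/(4\kappa)$. The expected number of candidates that meet $\cL$ is at most
$$K^{\kappa\delta+o(1)}\big(K^{-\alpha}+K^{-c/2}\big)=K^{-\Omega(1)},$$
where we used $\kappa\delta<\theta<\alpha$. So w.h.p.\ $\langle\bp,\by\rangle\le\kappa\|\bp\|/\sqrt m$. With \eqref{eq:mass}, the hypothesis on the loss gives
$$\E\|\bp\|^2\le2\E\langle\bp,\by\rangle\le2\kappa\E\|\bp\|/\sqrt m+K^{-\Omega(1)} .$$
Hence $\E\|\bp\|^2\le K^{-\Omega(1)}$. Apply \eqref{eq:small} to $\bp$ and to $[\bp]\le2\bp$.

\noindent{\bf Step 5: Proof of Part 2.} A front end can list the edges of a threshold graph at $O(N)$ bits per edge. Each aggregation is a maximum, and returns the largest index of an edge not yet listed.

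Take the first $\lfloor K^{(\kappa-2)\alpha+\alpha/4}\rfloor$ links with $a_i\ge\theta N$; there are enough of them w.o.p. Join two of them when both cross gains are at most $1/N$. This graph has at most $K^{\beta-3\alpha/2}$ edges in expectation, so w.h.p.\ it can be listed with $K^{\beta-\alpha}$ bits. By Lemma~\ref{lem:clique} it contains a $(\kappa-1)$-clique w.o.p. Activating that clique gives rate $(\kappa-1)L-O(1)$.

\noindent{\bf Step 6: Proof of Part 3.} The expected number of edges of $\Gamma$ among links with $a_i\ge(\theta-\delta)N$ is $K^{\beta+2\delta+o(1)}$. So w.h.p.\ $K^{\beta+c}$ bits suffice to list them, with their gains to within $K^{-3\kappa}$. Let $\Phi(T)$ be the best rate of an allocation supported on $T$. The read-out knows every candidate $T$, and knows $\Phi(T)$ to within $\xi:=\kappa^2K^{-3\kappa}$. It outputs the indicator of the candidate with the largest estimate, or $\mathbf 0$ if there is none.

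Fix distinct $\kappa$-sets $T,T'$ and $i\in T'\setminus T$, and condition on all gains except $a_i$. Suppose that $a_i\le6N$ and that an optimizer on $T'$ gives link $i$ an SINR of at least $1$. Raising $a_i$ by $x$ then raises $\Phi(T')$ by at least $\ln(1+x/(12N))$, and leaves $\Phi(T)$ unchanged. So the values of $a_i$ for which, in addition, $0\le\Phi(T')-\Phi(T)\le2\xi$ lie in an interval of length $O(N\xi)$. By a union bound over at most $K^{2\kappa}$ pairs, w.h.p.\ $\Phi(T^*)>\Phi(T)+2\xi$ for all $\kappa$-sets $T\ne T^*$.

The policy therefore outputs $\one_{T^*}$ w.h.p. Its loss is $o(1)$, by \eqref{eq:mass} and because \eqref{eq:shape} holds for every $\delta>0$. Finally, let $\bp$ be any policy with $f_{\rm sl}(\bp)=o(1)$. Then $[\bp]=\one_{T^*}$ with probability $1-o(1)$. Since w.h.p.\ $y_i\ge1/2$ on $T^*$, we have $R(T^*)\ge R(\by)-\kappa\ln2$ w.h.p. \hfill$\square$

\end{document}
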